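\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nu}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Color Image Inpainting via Quaternion and Real Matrix Completion:
Sharp Threshold and Exact Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
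\maketitle

\begin{abstract}
Quaternion matrix completion is used for color image inpainting on the premise that it exploits the dependence among the three channels better than real methods do. Existing error bounds cannot test this premise, because they leave constants unspecified. We determine the constants for images with randomly oriented singular vectors, with a fixed fraction of the pixels observed. For rank proportional to the dimension, we prove a sharp threshold for exact recovery by nuclear norm minimization, and show that it equals the threshold for Gaussian measurements. To our knowledge this is new even for one real matrix. We also characterize the asymptotic error of strongly convex spectral regularization, for any bounded spectrum, noise covariance and cross-channel weight. The usual quaternion method turns out to be blind to color: its threshold and its error are those of a gray image with the same singular values. When the channels share their subspaces and have well-conditioned cores, it needs asymptotically as many pixels as treating them separately. On an explicit family of such images, imposing a zero real part is strictly better, and plain concatenation is strictly better still.
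\end{abstract}

\section{Introduction}
A color image consists of three real matrices, and there are three common ways to pass it to a low-rank completion method. The monochromatic model completes the channels one at a time. The concatenation model places them side by side. The quaternion model stores them as the imaginary parts of one quaternion matrix. The last choice has a large literature, see for example \cite{cxz,jns,cn}. Its usual justification is that it uses cross-channel structure which the other two lose.

Two kinds of guarantee are known. Jia, Ng and Song \cite{jns} proved exact recovery under incoherence. Chen and Ng \cite{cn} proved error bounds for approximately low-rank images in the clean and corrupted regimes. They also argued that the real part should be constrained to vanish, and they introduced a cross-channel weight to handle unbalanced or correlated noise. These results hold up to constant and logarithmic factors. The ranks in the three models are within constant factors of each other, so results of this form cannot say which model is best.

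The obstacle is already present for one real matrix. A long line of work, from \cite{cr,gross} to \cite{yan}, has determined the order of the number of entries needed by nuclear norm minimization. Exact phase transition curves are known for Gaussian measurements \cite{crpw,almt,dgm}, and entry sampling behaves similarly in experiments \cite{tw}. The universality theorems we know of concern sensing matrices with independent entries \cite{blm,ot} or separable penalties \cite{dsl}. They do not cover the nuclear norm under entry sampling.

We obtain sharp results for pixel sampling, for an image that is arbitrary up to a random rotation of its rows and of its columns. Our contributions are as follows.
\begin{itemize}
\item We prove a sharp threshold for exact recovery (Theorem \ref{t3}). For a real or quaternion matrix it depends only on the rank, and it is the Gaussian curve of \cite{dgm}.
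\item We reduce the asymptotic error of strongly convex inpainting to that of a Gaussian denoising problem (Theorem \ref{t1}). This covers the zero real part and the weighted loss of \cite{cn}. Without these two ingredients, the quaternion error equals the error on a gray image with the same singular values (Theorem \ref{t2}).
\item We rank the models on an explicit family of images (Theorem \ref{t4}). For $d\times d$ images of rank $k$, with $k/d$ small, the monochromatic and quaternion models both need about $6kd$ pixels. The pure quaternion model needs fewer, but at least about $4.67kd$. Concatenation needs about $3.82kd$.
\end{itemize}

The proof has two parts. In the first, sign symmetry and concentration show that the estimator responds in the same way at every pixel. This lets us replace the mask by Gaussian noise a few pixels at a time. The one-pixel calculation is a leave-one-out argument in the spirit of \cite{ek}. The interpolation borrows the Hamilton--Jacobi viewpoint of \cite{mourrat}, and the resulting equations are a matrix version of those in \cite{vamp}. The second part passes from small error to exact recovery. It uses fresh batches of samples, as in \cite{gross}, and symmetrization, as in \cite{mendelson}. The new ingredient is that every descent direction of the nuclear norm has large entrywise $\ell_1$ norm (Lemma \ref{l4}).

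Section \ref{s2} fixes the model and collects tools. Section \ref{s3} states the main results, Section \ref{s4} compares the models, and Section \ref{s5} discusses the scope of the conclusions. The proofs are in Appendices \ref{aA} and \ref{aB}.

\section{Preliminaries and Notations}
\label{s2}
An image with $m$ channels is a tuple $X=(X^1,\dots,X^m)$ of real $d\times d$ matrices. It has $N=d^2$ pixels, and $X_x\in\R^m$ is its value at pixel $x$. We write $\|X\|_1$ for the sum of the absolute values of all entries. The Frobenius, operator and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_\nuc$. Limits are taken as $d\to\infty$, and the positive constants $C,c$ do not depend on $d$.

A \emph{layout} is a map $\M X=\sum_aX^a\otimes M_a$, where the $M_a$ are fixed, linearly independent real matrices. Note that $\|X^a\|_\nuc\le C\|\M X\|_\nuc$. The four \emph{standard} layouts are
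\[
\begin{array}{lll}
\text{real} & m=1, & \M X=X^1;\\
\text{concatenation} & m=3, & \M X=[X^1\ X^2\ X^3];\\
\text{pure quaternion} & m=3, & \M X=X^1\ii+X^2\jj+X^3\kk;\\
\text{quaternion} & m=4, & \M X=X^1\ii+X^2\jj+X^3\kk+X^4.
\end{array}
\]
In the last two, rank and singular values are the quaternion ones. They fit the definition through the real $4\times4$ representation of the quaternions, which repeats each singular value four times and so only rescales the penalties below. In the quaternion layout a color image has fourth channel zero, but the estimator uses this only at observed pixels. This is the usual model \cite{jns}. The pure layout is the one in \cite{cn}.

The true image is
\begin{equation}\label{model}
\Theta^a=O_1\Theta_0^aO_2^T,\qquad \|\M\Theta_0\|_\op\le C\sqrt d,
\end{equation}
where $\Theta_0$ is deterministic and $O_1,O_2$ are independent Haar elements of $SO(d)$. This is the random orthogonal model of \cite{cr}. All channels undergo the same rotations, so the relations among them are preserved. Each pixel belongs to the observed set $\Omega$ independently with a fixed probability $p\in(0,1)$. For the results on exact recovery we also assume
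\begin{equation}\label{rank}
\rank(\M\Theta)/d\to\rho\in(0,1),\qquad
\text{all nonzero }\sigma_i(\M\Theta)\ge c\sqrt d .
\end{equation}
A three-channel image is \emph{balanced} if the law of $\Theta$ is invariant under signed permutations of the channels. Orthogonal maps of the channels preserve the singular values in both standard three-channel layouts. For the pure layout, this is because such a map is, up to sign, conjugation by a unit quaternion.

Our penalties are
\begin{equation}\label{pen}
f(X)=\sqrt d\,\|\M X\|_\nuc,\qquad
h(X)=d\sum_i\varphi\Big(\frac{\sigma_i(\M X)}{\sqrt d}\Big)+\frac\mu2\|X\|_\F^2,
\end{equation}
where $\varphi$ is even, convex and Lipschitz, and $\mu>0$. We call $\varphi$ \emph{smooth} if $\varphi''(u)=\int e^{\mathrm i\xi u}\kappa(\xi)\,d\xi$ with $\int(1+|\xi|)|\kappa|<\infty$. The convolution $\varphi_\eta$ of any $\varphi$ with the $\mathcal N(0,\eta^2)$ density is smooth, and $\varphi\le\varphi_\eta\le\varphi+C\eta$.

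Write $w(T)=\E\sup_{t\in T}\ip gt$ for the Gaussian width of a set $T$. We use the following known facts.
\begin{enumerate}
\item[(F1)] Let $g$ be a standard Gaussian vector. The variable $\omega=(\sqrt dO_1,\sqrt dO_2,g)$ satisfies a Poincar\'e inequality with an absolute constant, and $\ell$-Lipschitz functions of it have sub-Gaussian fluctuations of scale $C\ell$ \cite{meckes}. Poincar\'e inequalities tensorize. One with constant $P$ implies $\|u-\E u\|_{L^4}\le C\sqrt P\,\|\nabla u\|_{L^4}$.
\item[(F2)] If $0\in T$, $V_0=0$, and $V_t-V_{t'}$ is centered and sub-Gaussian of scale $\ell\|t-t'\|$, then $\E\sup_T|V_t|\le C\ell\,w(T)$ (Talagrand's comparison inequality, \cite[Section 8.6]{versh}).
\item[(F3)] Let $R$ be a fixed $d\times d$ matrix whose rows and columns have norm at most $r$. If the $\xi_{ij}\in[-1,1]$ are independent and centered, then $\E\|(\xi_{ij}R_{ij})\|_\op\le C(r+\sqrt{\log d}\max|R_{ij}|)$ \cite{bvh}. A matrix with i.i.d.\ centered entries $\xi_{ij}$ has expected norm at most $C\sqrt d\,(\E\xi_{11}^4)^{1/4}$ \cite{latala}.
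\item[(F4)] The map $A\mapsto|A|=(A^TA)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm \cite{ay}.
\end{enumerate}

We need four further tools, which are proved in Appendix \ref{aA}. The first two concern the regularity of $h$ and $f$.

\begin{lemma}\label{l1}
If $\varphi$ is smooth, there is a constant $L$ such that $\mu I\preceq\nabla^2h\preceq LI$ and
$\|\nabla^2h(X)-\nabla^2h(X')\|_\op\le L\|X-X'\|_\F/\sqrt d$.
\end{lemma}

\begin{lemma}\label{l2}
Let $A$ have polar factor $E$ and smallest nonzero singular value $\sigma$. Let $P_1,P_2$ project onto the orthogonal complements of its column and row spaces. If $\|Y\|_\op\le1$, then $Y'=E+P_1YP_2$ is a subgradient of $\|\cdot\|_\nuc$ at $A$, and
\[
\|Y-Y'\|_\F^2\le 4\big(\|A\|_\nuc-\ip YA\big)/\sigma .
\]
Moreover, $\|A+\Delta\|_\nuc\le\|A\|_\nuc+\ip E\Delta+\|P_1\Delta P_2\|_\nuc+\|\Delta\|_\F^2/\sigma$ for every $\Delta$.
\end{lemma}

The next lemma is the reason why the quaternion model is blind to color. On average, changing one component of a pixel does not change the other components of the output at that pixel.

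\begin{lemma}\label{l3}
Let $\mathcal S$ act on quaternion matrices by applying an odd $C^1$ function with Lipschitz constant $\ell$ to the singular values. For every $Y$, the real $4\times4$ matrix $N^{-1}\sum_x\partial\mathcal S(Y)_x/\partial Y_x$ is within $C\ell/d$ of a multiple of the identity.
\end{lemma}

Finally, let $\mathcal K=\{D:f'(\Theta;D)\le0\}$ be the descent cone, where $f'$ denotes the directional derivative.

\begin{lemma}\label{l4}
Assume a standard layout and \eqref{rank}. For every $\gamma>0$ there is $\theta>0$ such that, for large $d$ and with probability at least $1-\gamma$, every nonzero $D\in\mathcal K$ satisfies $\|D\|_1>\theta\sqrt d\,\|\M D\|_\nuc$.
\end{lemma}

\section{Main results}
\label{s3}
In the clean model we observe $\Theta_x$ for $x\in\Omega$ and solve
\begin{equation}\label{clean}
\min_X\ \|\M X\|_\nuc\quad\text{subject to } X_x=\Theta_x\ \ (x\in\Omega).
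\end{equation}
In the corrupted model we observe $Y_x=\Theta_x+\epsilon_x$ for $x\in\Omega$, with independent $\epsilon_x\sim\mathcal N(0,\Sigma)$. Given an $m\times m$ weight $W\succ0$, we solve
\begin{equation}\label{noisy}
\widehat\Theta=\mathop{\arg\min}_X\ \frac12\sum_{x\in\Omega}(Y_x-X_x)^TW(Y_x-X_x)+h(X).
\end{equation}

\subsection{Exact Error}
We place \eqref{noisy} in a larger family. Let $\nu$ be a probability measure with finitely many atoms $(K,B)$, each a pair of positive semidefinite $m\times m$ matrices. Draw $(K_x,B_x)$ independently from $\nu$, and put $\zeta_x=B_x^{1/2}g_x$ with $g_x$ standard Gaussian. Let $D$ minimize
\begin{equation}\label{energy}
\cE(D)=h(\Theta+D)+\sum_x\Big(\frac12D_x^TK_xD_x-\zeta_x^TD_x\Big),
\end{equation}
and define $F(\nu)=N^{-1}\E\min\cE$ and $Q(\nu)=\E D_xD_x^T$. By symmetry $Q(\nu)$ does not depend on $x$. If $\nu$ has mass $p$ at $(W,W\Sigma W)$ and mass $1-p$ at $(0,0)$, then $D$ has the law of $\widehat\Theta-\Theta$.

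A single atom $(A,\Gamma)$ gives a Gaussian denoising problem with no missing pixels. For this problem write $Q=Q(A,\Gamma)$ and
\begin{equation}\label{cav}
G=\E\,\frac{\partial D_x}{\partial\zeta_x},\qquad \Lambda=G^{-1}-A,\qquad S=G^{-1}QG^{-1}-\Gamma .
\end{equation}
We say that a bounded sequence $(A,\Gamma)$, indexed by $d$ and with $\Gamma\succeq cI$, \emph{matches} $\nu$ if
\begin{equation}\label{match}
\begin{aligned}
G&=\int(\Lambda+K)^{-1}d\nu+o(1),\\
Q&=\int(\Lambda+K)^{-1}(S+B)(\Lambda+K)^{-1}d\nu+o(1).
\end{aligned}
\end{equation}

\begin{lemma}\label{l5}
Let $\varphi$ be smooth, and suppose that some atom of $\nu$ has $B\succ0$.

\noindent(1) A matching sequence exists. Suppose in addition that all atoms are scalar, and that either $m=1$ or the image is balanced and the layout is standard. Then $A,\Gamma,G,Q$ can be taken scalar, with $\Gamma$ at least the smallest $B$ among the atoms.

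\noindent(2) For every matching sequence, $Q(\nu)=Q(A,\Gamma)+o(1)$ and
\[
F(\nu)=F(A,\Gamma)+\frac12\Tr G(S+\Gamma)-\frac12\int\Tr(\Lambda+K)^{-1}(S+B)\,d\nu+o(1).
\]
\end{lemma}

Applying Lemma \ref{l5} to the two-atom measure above gives the error of \eqref{noisy}. No rank assumption is needed.

\begin{theorem}\label{t1}
Take any layout, any image \eqref{model}, any $W,\Sigma\succ0$ and a smooth $\varphi$. There is a bounded sequence $(A,\Gamma)$ with $\Gamma\succeq cI$ whose quantities \eqref{cav} satisfy, up to $o(1)$,
\begin{align*}
G&=p(\Lambda+W)^{-1}+(1-p)\Lambda^{-1},\\
Q&=p(\Lambda+W)^{-1}(S+W\Sigma W)(\Lambda+W)^{-1}+(1-p)\Lambda^{-1}S\Lambda^{-1}.
\end{align*}
For every such sequence, $\E(\widehat\Theta_x-\Theta_x)(\widehat\Theta_x-\Theta_x)^T=Q+o(1)$. In particular, the mean square error per pixel is $\Tr Q+o(1)$.
\end{theorem}

\begin{rem}\label{r1}
Replacing $\varphi$ by $\varphi_\eta$ changes $h$ by at most $C\eta N$. By strong convexity it moves $\widehat\Theta$ by at most $C\sqrt{\eta N/\mu}$. Hence Theorem \ref{t1} determines the error for nonsmooth $\varphi$ to any accuracy. With the pure layout and $\varphi=\lambda|\cdot|$, \eqref{noisy} is the weighted estimator of \cite{cn}, with an arbitrarily small ridge term in place of the entrywise constraints.
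\end{rem}

For the quaternion layout with a scalar weight, these equations reduce to those of a single real channel.

\begin{theorem}\label{t2}
Take the quaternion layout, any image \eqref{model}, any $\Sigma\succeq0$, any $\varphi$, and $W=wI$ with $0<w\le\infty$. Here $w=\infty$ means that the data are imposed as constraints. Let $\Theta'$ be a one-channel image \eqref{model} with the same singular values as $\M\Theta$. Let $\widehat\Theta'$ be its estimate with the same $p,w,\varphi,\mu$ and with noise variance $\Tr\Sigma$. Then
\[
\E\|\widehat\Theta-\Theta\|_\F^2=\E\|\widehat\Theta'-\Theta'\|_\F^2+o(N).
\]
\end{theorem}

\subsection{Sharp Threshold}
Let $Z$ be a standard Gaussian image independent of $\Theta$, and set
\begin{equation}\label{sd}
\delta(\Theta)=\min_{t\ge0}\frac{\E\dist^2(Z,\,t\,\partial f(\Theta))}{mN}.
\end{equation}
This quantity locates the phase transition for Gaussian measurements \cite{almt}. Consider the real layout ($m=1$) or the concatenation layout ($m=3$). Under \eqref{rank}, the form of the subdifferential and the Marchenko--Pastur law give the familiar limit \cite{almt,dgm}
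\begin{equation}\label{curve}
\delta_m(\rho)=\frac1m\Big[\rho(1+m-\rho)+\min_{t\ge0}\Big(\rho t^2+(1-\rho)\int(s-t)_+^2\,d\pi_m(s)\Big)\Big].
\end{equation}
Here $\pi_m$ is the limiting singular value law of a $(1-\rho)d\times(m-\rho)d$ matrix with independent $\mathcal N(0,1/d)$ entries.

\begin{theorem}\label{t3}
Assume \eqref{model} and \eqref{rank}. Define $\delta^-\le\delta^+$ as follows.
\begin{itemize}
\item For the real or quaternion layout and any image, $\delta^-=\delta^+=\delta_1(\rho)$.
\item For the concatenation layout and a balanced image, $\delta^-=\delta^+=\delta_3(\rho)$.
\item For the pure layout and a balanced image, $\delta^-=\liminf\delta(\Theta)$ and $\delta^+=\limsup\delta(\Theta)$.
\end{itemize}
Then the following hold with probability tending to one.

\noindent(1) If $p>\delta^+$, then $\Theta$ is the unique solution of \eqref{clean}.

\noindent(2) If $p<\delta^-$, then every solution $\widehat\Theta$ of \eqref{clean} has $f(\widehat\Theta)\le f(\Theta)-cN$. Consequently $\|\widehat\Theta-\Theta\|_\F\ge c\|\Theta\|_\F$.
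\end{theorem}

\section{Comparison of the Models}
\label{s4}
By Theorem \ref{t3}, the quaternion model can improve on the monochromatic threshold only through a drop in rank. Shared structure among the channels does not by itself cause such a drop. If the channels have common $k$-dimensional row and column spaces, then generically each of them, and the quaternion matrix too, has rank $k$. Applying Theorem \ref{t3} to each channel and to the quaternion matrix gives the following.

\begin{corollary}\label{c1}
Let $\Theta_0^a=\diag(C_a,0)$ for $a=1,2,3$, where $C_a$ is $k\times k$ and $k/d\to\rho\in(0,1)$. Suppose that $C_1,C_2,C_3$ and $C_1\ii+C_2\jj+C_3\kk$ have all their singular values in $[c\sqrt d,C\sqrt d]$. Then the monochromatic and quaternion models have the same threshold $\delta_1(\rho)$, however the channels are correlated.
\end{corollary}

To compare all four programs, consider \emph{layered} images
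\begin{equation}\label{layer}
\Theta_0^1\ii+\Theta_0^2\jj+\Theta_0^3\kk=\diag(s_1c_1,\dots,s_kc_k,0,\dots,0).
\end{equation}
Such an image is a sum of $k$ orthogonal rank-one patterns. Pattern $l$ has amplitude $s_l>0$ and its own color $c_l$, a unit pure quaternion.

\begin{theorem}\label{t4}
In \eqref{layer}, let $k/d\to\rho\in(0,1)$ and $s_l\in[c\sqrt d,C\sqrt d]$. Suppose that the layers come in groups of eight, with a common amplitude and the eight colors $(\pm\ii\pm\jj\pm\kk)/\sqrt3$. Then the monochromatic and quaternion thresholds equal $\delta_1(\rho)$, and the concatenation threshold is $\delta_3(\rho)$. The numbers $\delta^\pm$ of the pure quaternion model satisfy
\[
\delta_3(\rho)<\delta^-\le\delta^+<\delta_1(\rho),\qquad
\delta^-\ge\tfrac23\delta_1(\rho)+\tfrac13\rho(2-\rho).
\]
\end{theorem}

As $\rho\to0$, the minimizing $t$ in \eqref{curve} tends to the spectral edge $1+\sqrt m$. Thus $\delta_1\sim6\rho$ and $\delta_3\sim\frac{8+2\sqrt3}3\rho$, while the lower bound for the pure model is asymptotic to $\frac{14}3\rho$. These are the constants quoted in the introduction. Theorem \ref{t4} confirms the claim of \cite{cn} that the zero real part is worth imposing, and it shows that the gain does not catch up with concatenation.

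\begin{rem}
An invertible color transform $T$ can make the channels in Theorem \ref{t4} as strongly correlated as one wishes. The quaternion threshold remains $\delta_1(\rho)$ for every $T$, so no invertible linear change of color space improves it. Concatenation after applying $T^{-1}$ still has threshold $\delta_3(\rho)$.
\end{rem}

\begin{rem}
For every layered image and every mask, success of the pure program implies success of concatenation. Indeed, for a pure quaternion matrix $X$, averaging $XX^*$ over conjugation by $1,\ii,\jj,\kk$ gives $\sum_aX^a(X^a)^T$. By concavity of $\Tr\sqrt{\cdot}$, the quaternion nuclear norm of $X$ is at most that of its concatenation. The two norms agree at \eqref{layer}.
\end{rem}

\begin{rem}
The error in Theorem \ref{t2} includes the real part of $\widehat\Theta$, which is discarded in practice. Discarding it can lower the error, but it does not move the threshold for layered images. Their polar factor is pure, so $f$ has a pure subgradient $Y$ at $\Theta$. Below the threshold $\ip Y{\widehat\Theta-\Theta}\le-cN$, and so the imaginary part of the error is also large.
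\end{rem}

\section{Concluding Remarks}
\label{s5}
For randomly oriented images, nuclear norm minimization has the same sharp threshold under pixel sampling as under Gaussian measurements. In this model, the quaternion algebra brings no benefit beyond its effect on the singular values. The zero real part does bring a benefit, and on the images of Theorem \ref{t4} concatenation brings a larger one.

These conclusions concern convex spectral penalties under \eqref{model}. That model discards spatial smoothness and nonnegativity, and it excludes singular values much larger than $\sqrt d$. We make no claim about patch-based or nonconvex methods. Two questions remain open: whether $\delta(\Theta)$ has a closed-form limit for the pure layout, and what the concatenation and pure thresholds are for images that are not balanced.

\appendix
\section{Proofs of Technical Tools}
\label{aA}
\textbf{Proof of Lemma \ref{l1}.} Let $H$ be the symmetric dilation of $\M X/\sqrt d$. Up to an additive constant, the first term of $h$ is $\frac d2\Tr\varphi(H)$, which is convex. The Hessian of $\Tr\varphi$ at $H$ is the map
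\[
\Delta\mapsto\int\kappa(\xi)\int_0^1e^{\mathrm is\xi H}\Delta\,e^{\mathrm i(1-s)\xi H}\,ds\,d\xi .
\]
It is bounded in Frobenius norm. It is also Lipschitz in $H$, because $\|e^{\mathrm i\xi H}-e^{\mathrm i\xi H'}\|_\op\le|\xi|\|H-H'\|_\op$. The factor $d$ cancels against the two factors $d^{-1/2}$ from the chain rule. \hfill$\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{l2}.} In singular vector bases of $A$, let $Y_{11}$ be the block of $Y$ on the support of $A$, and put $u=\Tr(I-Y_{11})$. Then $\|A\|_\nuc-\ip YA\ge\sigma u$. The rows of $Y$ have norm at most one, so $\|Y_{11}-I\|_\F^2+\|Y_{12}\|_\F^2\le2u$. The same holds for columns, which proves the first inequality. Now choose $Y$ with $\ip Y{A+\Delta}=\|A+\Delta\|_\nuc$, and put $r=\|Y-Y'\|_\F$. Then
\[
\|A+\Delta\|_\nuc\le\|A\|_\nuc-\sigma r^2/4+\ip{Y'}\Delta+r\|\Delta\|_\F .
\]
Maximizing over $r$ proves the second. \hfill$\square$

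\medskip\noindent
\textbf{Proof of Lemma \ref{l3}.} Let $(u_\alpha;v_\alpha)$, $\alpha\le2d$, be orthonormal eigenvectors of the Hermitian dilation of $Y$. Let $c_{\alpha\beta}\in[-\ell,\ell]$ be the divided differences of the scalar function at the eigenvalues. By the Daleckii--Krein formula, the derivative of $\mathcal S(Y)_{ij}$ with respect to $Y_{ij}$, in the direction of a quaternion $q$, is
\[
\sum_{\alpha,\beta}c_{\alpha\beta}\big(|u_{i\alpha}|^2\,q\,|v_{j\beta}|^2
+u_{i\alpha}\overline{v_{j\alpha}}\;\overline q\;u_{i\beta}\overline{v_{j\beta}}\big).
\]
The first term is a real multiple of $q$. Sum the second over $i,j$ and expand in real components. This gives a bounded number of sums of the form $\sum_{\alpha,\beta}c_{\alpha\beta}(U^TU')_{\alpha\beta}(V^TV')_{\alpha\beta}$. Here $U,U',V,V'$ are real components of $(u_{i\alpha})$ and $(v_{j\alpha})$, so they are $d\times2d$ contractions. By Cauchy--Schwarz each sum is at most $\ell d$ in absolute value. \hfill$\square$

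\medskip\noindent
\textbf{Proof of Lemma \ref{l4}.} Consider the deterministic set $T=\{D:\|\M D\|_\nuc\le1,\ \|D\|_1\le\theta\sqrt d\}$. Split a Gaussian image into its entries of size at most $u$ and the rest. Pair the first part with $\|D\|_1$, and pair the second with the nuclear norm using (F3). This gives
\[
w(T)\le(\theta u+Ce^{-u^2/16})\sqrt d .
\]
So $w(T)/\sqrt d$ is as small as we wish when $\theta$ is small.

Let $E,P_1,P_2$ be as in Lemma \ref{l2} for $A=\M\Theta$. They are $C$-Lipschitz in $(O_1,O_2)$, and $\E E=0$. Put $\rho_d=\rank(\M\Theta)/d$. Averaging over the rotation gives $\E P_i\succeq(1-\rho_d)I$. Indeed, equality holds except on the right side of the concatenation layout. There $I-\E P_2$ is the tensor product of $I_d$ with a positive semidefinite $3\times3$ matrix of trace $\rho_d$.

Consider three processes indexed by $D\in T$:
\[
\ip E{\M D},\qquad\ip{P_1-\E P_1}{|(\M D)^T|},\qquad\ip{P_2-\E P_2}{|P_1\M D|}.
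\]
For the third we condition on $O_1$. By (F1) and (F4), each has sub-Gaussian increments of scale $C\|D-D'\|_\F/\sqrt d$. By (F2), the sum $V$ of the suprema of their absolute values has $\E V\le Cw(T)/\sqrt d$. For any matrix $A$ we have $\|P_1A\|_\nuc\ge\ip{P_1}{|A^T|}$ and $\|AP_2\|_\nuc\ge\ip{P_2}{|A|}$. Hence every $D\in T$ with $\|\M D\|_\nuc=1$ satisfies
\[
f'(\Theta;D)/\sqrt d=\ip E{\M D}+\|P_1(\M D)P_2\|_\nuc\ge(1-\rho_d)^2-V .
\]
By Markov's inequality, the right side is positive with probability at least $1-\gamma$ if $\theta$ is small. \hfill$\square$

\section{Proofs of Main Results}
\label{aB}
\subsection{Exact Error}
\textbf{Proof of Lemma \ref{l5} and Theorem \ref{t1}.}
\textbf{I. Concentration.} In Steps I and II we allow any bounded atoms with $K\succeq-\frac\mu4I$, and all estimates are uniform over them.

We first give each pixel a continuous label $s_x\in[0,1]$. Assign to the atoms fixed, disjoint closed intervals, with $0$ and $1$ among their endpoints. Let $(K(s),J(s))$ equal $(K,B^{1/2})$ on the interval of the atom $(K,B)$, and interpolate linearly in between. Set $K_x=K(s_x)$ and $\zeta_x=J(s_x)g_x$. With probability $1-1/\log d$, draw an atom from $\nu$ and take $s_x$ uniform on its interval. Otherwise take $s_x$ uniform on $[0,1]$. We call this the \emph{regularized} model. The density of $s_x$ lies between $1/\log d$ and $C$. So $\omega$ and the labels jointly satisfy a Poincar\'e inequality with constant $C\log d$.

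Let $\cG=(\nabla^2\cE)^{-1}$ at the minimizer, with $m\times m$ blocks $\cG_{xy}$. Then $\|\cG\|_\op\le2/\mu$. Differentiating the optimality condition gives
\begin{equation}\label{dD}
\mathrm dD=\cG\,(\mathrm d\zeta-\mathrm dK\,D-\nabla^2h\;\mathrm d\Theta).
\end{equation}
Fix the labels. By \eqref{model} and \eqref{dD}, $D$ is $C$-Lipschitz in $\omega$. By Lemma \ref{l1}, $\cG$ is $C/\sqrt d$-Lipschitz in operator norm.

Changing the signs of two rows, or of two columns, of both $\Theta$ and $g$ preserves their law and changes the same signs in $D$. A suitable choice changes the sign of a given $D_x$, or of a given $\cG_{xy}$ with $x\ne y$. These variables are therefore centered. By (F1), conditionally on the labels,
\begin{equation}\label{subg}
D_x\ \text{ and }\ \sqrt d\,\cG_{xy}\ (x\ne y)\ \text{ are sub-Gaussian of scale }C .
\end{equation}

We also note a stability property. Suppose that the terms of an independent random fraction $\theta$ of the pixels are changed. The new gradient at the old minimizer is supported on those pixels. By \eqref{subg} and strong convexity, $F$ changes by $O(\theta)$, and $D$ moves by $O(\sqrt{\theta N})$ in $L^2$. In particular, regularization changes $F$ and $Q$ by $o(1)$. For a single atom with $\Gamma\succeq cI$, the same holds for $G=\E(D_x\zeta_x^T)\Gamma^{-1}$.

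\medskip\noindent
\textbf{II. One pixel.} In the regularized model, delete the term of pixel $x$ from the sum in \eqref{energy}. Let $\xi$ and $\chi$ be the values of $D_x$ and $\cG_{xx}$ in the resulting problem, to which Step I also applies. The derivative of $\chi$ in $s_y$ consists of the direct term $-\cG_{xy}K'(s_y)\cG_{yx}$ and a term coming from the change of $D$. By \eqref{dD}, Lemma \ref{l1} and $\sum_y|\cG_{xy}|^2\le C$,
\[
\sum_{y\ne x}|\partial_{s_y}\chi|^2\le C\max_{y\ne x}|\cG_{xy}|^2+\frac Cd\max_y\big(|g_y|^2+|D_y|^2\big).
\]
By \eqref{subg} the right side has mean $O(\log d/d)$. The Poincar\'e inequality now gives
\begin{equation}\label{flat}
\E|\chi-\E\chi|^2=O(\log^2d/d).
\end{equation}

Set $\Lambda'=(\E\chi)^{-1}$, $S'=\Lambda'\,\E(\xi\xi^T)\,\Lambda'$ and $v=(\Lambda',S')$. Then $\frac34\mu I\preceq\Lambda'\preceq LI$ and $0\preceq S'\preceq CI$. Let $e(z)$ be the minimum of the deleted problem subject to $D_x=z$. By strong convexity and smoothness, its minimizer lies within $C|z-\xi|$ of the unconstrained one. The Hessian of $e$ is a Schur complement, so Lemma \ref{l1} gives $\nabla^2e(z)=\chi^{-1}+O(|z-\xi|/\sqrt d)$.

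Now restore the pixel with an atom $\alpha=(K,B)$. Its field $\zeta_x$ is independent of $(\xi,\chi)$. By \eqref{subg} and \eqref{flat}, up to errors that vanish in $L^2$,
\[
D_x=(\Lambda'+K)^{-1}(\Lambda'\xi+\zeta_x),\qquad \cG_{xx}=(\Lambda'+K)^{-1},
\]
and the minimum changes by $\frac12\xi^T\Lambda'\xi-\frac12(\Lambda'\xi+\zeta_x)^T(\Lambda'+K)^{-1}(\Lambda'\xi+\zeta_x)$. Define $\psi(\Lambda,S)=-\frac12\Tr\Lambda^{-1}S$. Taking expectations gives
\begin{equation}\label{one}
\begin{aligned}
\E[\min\cE\mid\alpha]&=\text{const}+\psi(v+\alpha)+o(1),\\
\tfrac12\big(\E[D_xD_x^T\mid\alpha],\,-\E[\cG_{xx}\mid\alpha]\big)&=\nabla\psi(v+\alpha)+o(1),
\end{aligned}
\end{equation}
where the constant does not depend on $\alpha$. Note that $\nabla\psi(\Lambda,S)=\frac12(\Lambda^{-1}S\Lambda^{-1},-\Lambda^{-1})$ has a Lipschitz inverse on the bounded sets that occur here.

\medskip\noindent
\textbf{III. Interpolation.} Let $\alpha_0=(A,\Gamma)$ be bounded, with $A\succeq0$ and $\Gamma\succeq cI$. Put $\psi_\nu(v)=\int\psi(v+\alpha)\,d\nu(\alpha)$. Let $z$ be a small pair of symmetric matrices. Consider the regularized model in which a pixel follows $\nu$ with probability $t$, and otherwise has the atom $\alpha_0+z$. Write $F(t,z)$ and $v(t,z)$ for its quantities.

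Suppose that, for some fixed $t_0<1$, the pair $v_*=v(t_0,0)$ satisfies
\begin{equation}\label{stat}
\nabla\psi(v_*+\alpha_0)=\nabla\psi_\nu(v_*)+o(1).
\end{equation}
We claim that for every fixed $t\in[0,1)$,
\begin{equation}\label{claim}
\begin{aligned}
v(t,0)&=v_*+o(1),\\
F(t,0)-F(t_0,0)&=(t-t_0)\big(\psi_\nu(v_*)-\psi(v_*+\alpha_0)\big)+o(1).
\end{aligned}
\end{equation}

Differentiate the product law of the labels in $t$. For the derivative in $z$, use the envelope theorem and Gaussian integration by parts. With $v=v(t,z)$, \eqref{one} yields
\[
\partial_tF=\psi_\nu(v)-\psi(v+\alpha_0+z)+o(1),\qquad
\nabla_zF=(1-t)\nabla\psi(v+\alpha_0+z)+o(1).
\]
Moreover, $\nabla_zF$ is $C$-Lipschitz in $z$. To see this, parametrize the atom by $(A,\Gamma^{1/2})$, a smooth change of variables since $\Gamma\succeq cI$. The gradient is then an average of terms $\E D_xD_x^T$ and $\E D_xg_x^T$ with bounded weights. By \eqref{dD}, $D/\sqrt N$ is Lipschitz in these parameters in $L^2$.

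Define
\[
u(t,z)=F(t,z)-(1-t)\psi(v_*+\alpha_0+z)-t\psi_\nu(v_*)-\text{const},
\]
with the constant chosen so that $u(t_0,0)=0$. Work on an interval $[0,t_1]$ with $t_0\le t_1<1$. The formula for $\nabla_zF$ gives $\nabla_zu(t_0,0)=o(1)$ and
\begin{equation}\label{vu}
|v-v_*|\le C|\nabla_zu|+o(1).
\end{equation}
By \eqref{stat}, the function $\psi_\nu(\cdot)-\psi(\cdot+\alpha_0+z)$ has gradient $O(|z|)+o(1)$ at $v_*$. Taylor expansion and \eqref{vu} therefore give
\[
|\partial_tu|\le C\big(|z|^2+|\nabla_zu|^2\big)+o(1).
\]
For a small fixed $r>0$, let $y(t)=r^{-2}\sup_{|z|\le r}|u(t,z)|$. Since $\nabla_zu$ is Lipschitz, we have $y(t_0)\le C+o(1)$ and $\sup_{|z|\le r}|\nabla_zu|\le Cr(1+y)$. Hence $|y'|\le C(1+y^2)+o(1)$ almost everywhere.

It follows that $y\le C$ for large $d$ on a time interval around $t_0$. Neither $C$ nor the length of the interval depends on $r$. Letting $r\to0$ after $d\to\infty$ shows that $u(t,0)$ and $\nabla_zu(t,0)$ are $o(1)$ there. We can now restart from the ends of the interval, with the same constants. Finitely many steps cover $[0,t_1]$, and \eqref{vu} gives \eqref{claim}.

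\medskip\noindent
\textbf{IV. Conclusion.} By \eqref{one} and stability, $v(0,0)=(\Lambda,S)+o(1)$, with $\Lambda,S$ as in \eqref{cav}. So \eqref{match} is exactly \eqref{stat} with $t_0=0$. For a matching sequence, \eqref{claim} and \eqref{one} show that the error covariance is $Q(A,\Gamma)+o(1)$ at every fixed $t<1$. Letting $t\to1$ and using stability proves part (2).

For part (1), fix $t_0<1$. Given $\alpha_0$, let $v=(\Lambda',S')=v(t_0,0)$. Define $\alpha_0'=(A',\Gamma')$ by $\nabla\psi(v+\alpha_0')=\nabla\psi_\nu(v)$. With $G_K=(\Lambda'+K)^{-1}$ and $\bar G=\int G_K\,d\nu$, this reads
\[
A'=\bar G^{-1}-\Lambda',\qquad \bar G(S'+\Gamma')\bar G=\int G_K(S'+B)G_K\,d\nu .
\]
Let $k_0$ be the largest $\|K\|_\op$ among the atoms of $\nu$, and suppose $0\preceq A\preceq k_0I$. Then $0\preceq A'\preceq k_0I$. Since $\int G_KS'G_K\,d\nu\succeq\bar GS'\bar G$ and one atom has $B\succ0$, we also have $\Gamma'\succeq cI$.

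For an upper bound, strong convexity gives
\[
\|D\|_\F\le\frac{\|\nabla h(\Theta)\|_\F+\|\zeta\|_\F}\mu,\qquad |\xi-D_x|\le\frac{|\zeta_x-K_xD_x|}\mu .
\]
Therefore
\[
\|\Gamma'\|_\op\le C(1+\|S'\|_\op)\le C\big(1+(1-t_0+1/\log d)\|\Gamma\|_\op\big),
\]
where $c$ and $C$ do not depend on $t_0$ or $\Gamma$. If $t_0$ is close to one, the continuous map $\alpha_0\mapsto\alpha_0'$ preserves a fixed compact convex set on which $\Gamma\succeq cI$. By Brouwer's theorem it has a fixed point, and this point satisfies \eqref{stat}. By \eqref{claim} at $t=0$, it matches $\nu$.

In the balanced case with scalar atoms and scalar $\alpha_0$, all the averaged matrices commute with signed permutations, so they are scalar. We may then apply Brouwer's theorem to scalar pairs. Jensen's inequality in the formula for $\Gamma'$ gives the stated lower bound. This proves the lemma, of which Theorem \ref{t1} is a special case. \hfill$\square$

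\medskip\noindent
\textbf{Proof of Theorem \ref{t2}.}
\textbf{I. Reductions.} By Remark \ref{r1} we may take $\varphi$ smooth. We may also take $w<\infty$. Indeed, resetting the minimizer $X$ to the data on $\Omega$ raises $h$ by at most $C\sqrt N\|(X-Y)_\Omega\|_\F$, with a random $C$ of bounded second moment. So the optimal values for $w$ and for $\infty$ differ by $O(N/w)$ in expectation, and strong convexity applies.

Finally, add an independent $\mathcal N(0,\beta^2I_4)$ vector to each $\zeta_x$ in the quaternion problem, and a $\mathcal N(0,4\beta^2)$ variable in the real one. This moves the minimizers by $O(\beta\sqrt N/\mu)$. The quaternion problem now has a measure $\nu$ whose atoms are $(KI_4,B)$, with $K$ scalar and $B\succeq\beta^2I$. The real problem has the measure $\nu'$ with atoms $(K,\Tr B)$. It suffices to prove
\begin{equation}\label{blind}
\Tr Q(\nu)=Q(\nu')+o(1),\qquad F(\nu)=F(\nu')+o(1).
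\end{equation}

\medskip\noindent
\textbf{II. Denoising.} For the single atom $(aI,\Gamma)$, the minimizer $\Theta+D$ is a spectral function of $a\Theta+\zeta$. By Lemma \ref{l3}, $G$ is scalar up to $O(1/d)$. Since $\nabla_\Gamma F=-G/2$, the value $F(aI,\Gamma)$ depends on $\Gamma$ only through its trace, up to $O(1/d)$.

For scalar $\Gamma$, the noise is invariant under quaternion unitary matrices on both sides. We may then replace $\Theta$ by $\Theta'$. Next move all the noise to the real part. The minimizer becomes real, and we obtain the one-channel problem with atom $(a,\Tr\Gamma)$. Thus the quaternion and real values agree up to $O(1/d)$.

Both values have Lipschitz derivatives in $a$ and in the amplitude of the noise, so these derivatives agree up to $o(1)$. Write $g_0,q$ for the real versions of $G,Q$. We obtain
\begin{equation}\label{gq}
G=g_0I+o(1),\qquad\Tr Q=q+o(1),
\end{equation}
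uniformly for bounded $(a,\Gamma)$ with $\Tr\Gamma\ge c$.

\medskip\noindent
\textbf{III. Matching.} Let $(a,\gamma)$ match $\nu'$. Put $\lambda=1/g_0-a$ and $\kappa_j=\int(\lambda+K)^{-j}d\nu$. For every $\Gamma\succeq0$ of trace $\gamma$, the pair $(aI,\Gamma)$ satisfies the first equation of \eqref{match}, by \eqref{gq}. The second equation is equivalent to $\Gamma=\Psi(\Gamma)+o(1)$, where
\[
\Psi(\Gamma)=(\kappa_1^{-2}-\kappa_2^{-1})\,Q(aI,\Gamma)+\kappa_2^{-1}\int\frac{B}{(\lambda+K)^2}\,d\nu .
\]
Since $\kappa_2\ge\kappa_1^2$, we have $\Psi\succeq\beta^2I$. By \eqref{gq} and the real matching equations, $\Tr\Psi=\gamma+o(1)$. So a Brouwer fixed point of $\Gamma\mapsto\gamma\Psi(\Gamma)/\Tr\Psi(\Gamma)$ matches $\nu$. Lemma \ref{l5}(2), applied to both problems, gives \eqref{blind}. \hfill$\square$

\subsection{Sharp Threshold}
\textbf{Proof of Theorem \ref{t3}.}
\textbf{I. An auxiliary problem.} Take $\varphi=|\cdot|_\eta$, so that $0\le h-f-\frac\mu2\|\cdot\|_\F^2\le C\eta N$. Let $\nu$ have mass $p_0\in(0,1)$ at $(wI,\beta^2I)$ and mass $1-p_0$ at $(0,\beta^2I)$, where $0<\beta\le1$. We prove two statements. In both, $w$ is chosen large after the other parameters, and then $d$ is large.
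\begin{enumerate}
\item[(a)] If $p_0>\delta^+$, there is $\beta>0$ such that $\Tr Q(\nu)\le C\eta^2$ for all small $\eta,\mu$. Here $C$ does not depend on $\eta,\mu,w$.
\item[(b)] If $p_0<\delta^-$, there is $c_0>0$ such that $F(\nu)\le f(\Theta)/N-c_0$ for all small $\eta,\mu,\beta$.
\end{enumerate}
By \eqref{blind}, the quaternion case follows from the real one. In the remaining cases, Lemma \ref{l5} gives a scalar matching pair $(a,\beta^2+\tau^2)$. Let $g_0,q,\lambda,s$ be the scalar values of $G,Q,\Lambda,S$.

We have $\mu\le\lambda\le L$ and $q\le C/\mu^2$. By \eqref{match}, all these scalars are bounded, and $g_0$ is bounded below, uniformly in $w$. Write $r_w$ for any quantity that vanishes when $d\to\infty$ and then $w\to\infty$. Equations \eqref{match} become
\[
g_0=\frac{1-p_0}\lambda+r_w,\qquad q=\frac{(1-p_0)(s+\beta^2)}{\lambda^2}+r_w .
\]
Together with $g_0=1/(\lambda+a)$ and $q=g_0^2(s+\beta^2+\tau^2)$, they give
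\begin{equation}\label{scal}
ag_0=p_0+r_w,\qquad g_0\tau=\sqrt{p_0q}+r_w .
\end{equation}

For random images write $(X,X')=\E\ip X{X'}/(mN)$, $\|X\|^2=(X,X)$ and $H(X)=\E h(X)/(mN)$. Let $D$ solve the denoising problem, with field $\tau Z+\beta Z'$ for independent standard Gaussian images $Z,Z'$. Then $\|D\|^2=q$. Integration by parts gives $(Z,D)=g_0\tau$ and $(Z',D)=g_0\beta$. By \eqref{scal} we have $aq=g_0\tau^2+r_w$. So Lemma \ref{l5}(2) reduces to
\begin{equation}\label{val}
F(\nu)/m=H(\Theta+D)-\beta(Z',D)+r_w .
\end{equation}
Let $t$ attain the minimum $\delta$ in \eqref{sd}. Let $tY$, with $Y\in\partial f(\Theta)$, be the point of $t\,\partial f(\Theta)$ nearest to $Z$. Every subgradient has norm at least $f(\Theta)/\|\Theta\|_\F\ge c\sqrt N$, so $t\le C$.

To prove (a), note that $F(\nu)/m\le H(\Theta)$, by taking $D=0$ in \eqref{energy}. With \eqref{val} and convexity, this gives $(Y,D)\le(\beta+C\mu)\sqrt q+C\eta+r_w$. On the other hand, \eqref{scal} gives
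\[
t(Y,D)\ge(Z,D)-\sqrt{\delta q}=(\sqrt{p_0}-\sqrt\delta)\sqrt q+r_w .
\]
For small $\beta$ and $\mu$ we conclude that $\sqrt q\le C\eta+r_w$, which is (a).

To prove (b), let $D'$ be any function of $(\Theta,Z)$ with bounded $\|D'\|$ and $(Z,D')\ge\sqrt{p_0}\|D'\|$. Since $\nabla h(\Theta+D)=\tau Z+\beta Z'-aD$ and $(Z',D')=0$, convexity and \eqref{val} give
\begin{align*}
H(\Theta+D')&\ge F(\nu)/m+(\tau Z-aD,\,D'-D)+r_w\\
&\ge F(\nu)/m+(\tau\sqrt{p_0}-a\sqrt q)\|D'\|+r_w .
\end{align*}
By \eqref{scal} the middle term is $r_w$. Hence $F(\nu)/m\le H(\Theta+D')+r_w$.

It remains to choose $D'$. Put $D_0=Z-tY$. The right derivative of $\dist^2(Z,t\,\partial f(\Theta))$ in $t$ is $-2f'(\Theta;D_0)$, and $f'(\Theta;D_0)=\ip Y{D_0}$ if $t>0$. Optimality of $t$ therefore gives $\E f'(\Theta;D_0)\le0$ and $(Z,D_0)=\|D_0\|^2=\delta$. Take $D'=\theta'(D_0-\theta\Theta)$. It is admissible for small $\theta>0$, because $p_0<\delta^-$. Lemma \ref{l2} and \eqref{rank} give
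\[
\E f(\Theta+D')\le(1-\theta\theta')f(\Theta)+C\theta'^2N .
\]
Since $f(\Theta)\ge cN$, a small $\theta'>0$ proves (b).

In the remaining steps, $D$ denotes the minimizer of the regularized model for $\nu$. Its field is $\beta g_x$ at every pixel, and (a) and (b) still hold by stability.

\medskip\noindent
\textbf{II. Failure.} Take $p<p_0<\delta^-$. Couple $\Omega$ with the labels so that $K_x=wI$ on $\Omega$. By the envelope theorem, \eqref{subg} and the Poincar\'e inequality, $\min\cE$ has variance $O(N\log d)$. So (b) gives $\min\cE\le f(\Theta)-c_0N/2$ with probability tending to one.

Let $D^\circ$ equal $D$ off $\Omega$ and zero on $\Omega$. Then $\Theta+D^\circ$ is feasible for \eqref{clean}. Since $f\le h$ and $f$ is $C\sqrt N$-Lipschitz,
\[
f(\Theta+D^\circ)\le\min\cE+\beta\|g\|_\F\|D\|_\F+C\sqrt N\|D_\Omega\|_\F-\frac w2\|D_\Omega\|_\F^2 .
\]
With probability tending to one, the second term is at most $C\beta N/\mu$. The last two terms add up to at most $CN/w$. Choosing $\beta$ small and then $w$ large proves part (2).

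\medskip\noindent
\textbf{III. An approximate certificate.} Take $\delta^+<p_0<p$, and fix $\beta$ as in (a). Let $\Omega_0=\{x:K_x\ne0\}$, which has sampling rate $p_0+o(1)$. Put $X=\Theta+D$. Optimality gives $\nabla h(X)_x=\beta g_x$ for $x\notin\Omega_0$.

We have $\nabla h(X)=\sqrt d\,\M^*Y+\mu X$. Here $\M^*$ is the adjoint of $\M$, and $Y$ now denotes the contraction obtained by applying $\varphi'$ to the singular values of $\M X/\sqrt d$. Let $Y'$ be as in Lemma \ref{l2} for $A=\M\Theta$, so that $\sqrt d\,\M^*Y'\in\partial f(\Theta)$. Set $R=\nabla h(X)-\sqrt d\,\M^*Y'$. Then
\begin{equation}\label{cert}
\beta\ip g\Delta\le\ip R\Delta\qquad\text{for every }\Delta\in\mathcal K\text{ that vanishes on }\Omega_0 .
\end{equation}

Since $u\varphi'(u)\ge\varphi(u)-\varphi(0)\ge|u|-\eta$, we have
\[
f(\Theta)-\sqrt d\,\ip Y{\M\Theta}\le C\eta N+C\sqrt N\|D\|_\F .
\]
Lemma \ref{l2}, \eqref{rank} and (a) give $\E\|R\|_\F^2\le C(\eta+\mu^2)N$. So, given $\varepsilon>0$, we can fix $\eta,\mu,w$ such that $\E\|R\|_\F^2\le\varepsilon^2N$.

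We next show that $R$ is small in every row and column. Like $D$, the image $R$ is Lipschitz in $\omega$ and follows the sign changes used for \eqref{subg}. Hence $\E\max_x|R_x|=O(\sqrt{\log d})$. By symmetry, the norm of each row has mean at most $\varepsilon\sqrt d$. By \eqref{dD}, its gradient in $\omega$ and the labels is $O(1+\max_x(|g_x|+|D_x|))$. So by (F1) its fluctuation in $L^4$ is $O(\log d)$. The same holds for columns. The largest row or column norm of $R$ therefore has mean at most
\begin{equation}\label{rows}
\varepsilon\sqrt d+O(d^{1/4}\log d).
\end{equation}

\medskip\noindent
\textbf{IV. Exact recovery.} Let $\Omega_1,\Omega_2$ be further independent masks of rate $p_1=(p-p_0)/3$. Couple $\Omega$ so that it contains $\Omega_0\cup\Omega_1\cup\Omega_2$. The set
\[
T=\{\Delta\in\mathcal K:\ \|\M\Delta\|_\nuc\le1,\ \Delta=0\text{ on }\Omega_0\cup\Omega_1\}
\]
is independent of $g$. For $\Delta\in T$, we may replace $R_x$ in \eqref{cert} by $(1-\mathbf 1_{x\in\Omega_1}/p_1)R_x$. These multipliers are centered and independent of $R$. By (F3) and \eqref{rows}, for large $d$,
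\[
\E\,w(T)\le C\varepsilon\sqrt d/(\beta p_1),
\]
where $C$ does not depend on $\varepsilon$. Symmetrization and contraction, applied to each channel, give
\[
\E\sup_{\Delta\in T}\big(p_1\|\Delta\|_1-\|\Delta_{\Omega_2}\|_1\big)\le C\,\E\,w(T).
\]

Fix $\gamma>0$, take $\theta$ from Lemma \ref{l4}, and then choose $\varepsilon$ small. By Markov's inequality, with probability at least $1-\gamma$, every $\Delta\in T$ that vanishes on $\Omega_2$ has $\|\Delta\|_1\le\theta\sqrt d$.

Suppose that \eqref{clean} has a solution $\widehat\Theta\ne\Theta$. Then $\widehat\Theta-\Theta$ lies in $\mathcal K$ and vanishes on $\Omega$. After scaling, it is such a $\Delta$ with $\|\M\Delta\|_\nuc=1$. This contradicts Lemma \ref{l4}, outside an event of probability at most $2\gamma$. Since $\gamma$ is arbitrary, part (1) follows. \hfill$\square$

\subsection{Comparison of the Models}
\textbf{Proof of Theorem \ref{t4}.} A signed permutation of the channels only permutes layers of equal amplitude, so the image is balanced. Its nonzero singular values are $s_l$ in the quaternion and concatenation layouts, and $s_l/\sqrt3$ in each channel. Hence Theorem \ref{t3} applies to all the models, and it remains to bound $\delta(\Theta)$ for the pure layout.

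By invariance we may take $\Theta=\Theta_0$. Then $\partial f(\Theta)/\sqrt d$ consists of the matrices $\diag(c_1,\dots,c_k,\operatorname{Im}Y)$, where $Y$ is a quaternion contraction of size $n=d-k$. Let $Z_0$ be the lower right $n\times n$ block of $Z$. Then
\begin{equation}\label{pure}
\delta(\Theta)=\rho(2-\rho)+\frac13\min_{t\ge0}\Big(\rho t^2+\frac1N\E\min_{\|Y\|_\op\le1}\|Z_0-t\sqrt d\operatorname{Im}Y\|_\F^2\Big)+o(1).
\end{equation}

\medskip\noindent
\textbf{I. The lower bound.} The $\ii$ and $\jj$ parts of $Y$ form the contraction $(Y+\kk Y\kk)/2$. Keep only these two channels in \eqref{pure}. The inner minimum is then at least $\sum_i(\sigma_i-t\sqrt d)_+^2$, where the $\sigma_i$ are the singular values of a complex Gaussian matrix with entries of variance $2$. The limiting law of $\sigma_i/\sqrt{2d}$ is $\pi_1$. Rescaling $t$ gives $\delta^-\ge\rho(2-\rho)+\frac23\big(\delta_1-\rho(2-\rho)\big)$.

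\medskip\noindent
\textbf{II. The inequality $\delta^+<\delta_1$.} Write $z=Z_0/\sqrt n=\sum_az_ae_a$, with $(e_1,e_2,e_3)=(\ii,\jj,\kk)$. To a word $b=a_1\cdots a_l$ attach the Wick product $z_b$ of $z_{a_1},z_{a_2}^T,z_{a_3},\dots$. It is defined recursively: appending a letter multiplies by the next factor, and subtracts $z_{a_1\cdots a_{l-1}}$ if the new letter equals $a_l$. By asymptotic freeness of Gaussian matrices \cite{ms}, the $z_b$ are asymptotically orthonormal for the normalized trace.

Put $T_l=\sum_{|b|=l}z_b\,e_{a_1}\overline{e_{a_2}}e_{a_3}\cdots$. Since $e_a\overline{e_a}=1$, we have $T_{l+1}=T_lz-3T_{l-1}$ for even $l$, and the same with $z^*$ for odd $l$. This is the Chebyshev recursion. It follows that the singular values of $z$ have the quarter-circle law of variance $3$. It also follows that the odd $T_l$ are its odd orthogonal polynomials, applied to the singular values of $z$.

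Let $t_1$ minimize \eqref{curve} for $m=1$. Differentiation shows that $t_1$ lies strictly inside the support of $\pi_1$. In \eqref{pure} take $t=\sqrt3\,t_1$, and let $t\sqrt d\,Y$ be $Z_0$ with its singular values clipped at $t\sqrt d$. For the residual $V=Z_0-t\sqrt d\,Y$ we get
\[
\delta(\Theta)\le\delta_1(\rho)-\frac{\E\|\operatorname{Re}V\|_\F^2}{3N}+o(1).
\]
The residual is a soft thresholding of $Z_0$, which is odd and nonlinear on the limiting support. So its Chebyshev expansion has a nonzero coefficient at some odd $l\ge3$. The word $b=1231\cdots1$ of length $l$ has a real coefficient in $T_l$. By orthonormality and polynomial approximation, $\operatorname{Re}V/\sqrt n$ has a nonzero limiting inner product with $z_b$. Hence $\E\|\operatorname{Re}V\|_\F^2\ge cN$.

\medskip\noindent
\textbf{III. The inequality $\delta_3<\delta^-$.} Take the optimal $t$ and $Y$ for the pure layout. We have $t\le C$, and $t\ge c$ because $\delta^+<1$. Testing $Y^*$ on real vectors shows that the concatenated channels of $\operatorname{Im}Y$ form a contraction. The two layouts have the same polar factor at $\Theta_0$. So the pure subgradient is also a subgradient for the concatenation layout.

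A concatenation subgradient has one further free block, of size $n\times2k$. Its rows are the last $n$. Its columns span the orthogonal complement of the $k$ right singular vectors within the first $k$ columns of the three channels. The pure subgradient vanishes on this block. Let $Z_1$ be the corresponding block of $Z$. Place $\theta Z_1/\|Z_1\|_\op$ there, and multiply $\operatorname{Im}Y$ by $\sqrt{1-\theta^2}$. The result is still a subgradient. Its expected squared distance from $Z$, after scaling by $t\sqrt d$, is smaller by at least $(c\theta-C\theta^2)N$. A small $\theta>0$ gives $\delta_3(\rho)<\delta^-$. \hfill$\square$

\end{document}
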